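# Optimal Band Policies for Remote Estimation of a Scalar Source over Hybrid Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor reports a scalar autoregressive (AR) source to a fixed Kalman-like estimator through either a fast lossy Markov channel or a slow reliable channel, and pays for squared error and energy. For Gaussian noise, a Gilbert–Elliott (GE) fast channel and a stability condition, Dutta, Singh and Bhatnagar state that one error threshold per channel state is optimal. We show that this fails, at suitable energy prices, on an open set of their parameters. We prove that the correct structure is a *band*: in each channel state, the slow channel is used on one interval of error magnitudes. This holds for discounted and average costs, with no stability condition. It covers every finite irreducible aperiodic channel observed with unit delay, ordered power levels including silence, and bounded i.i.d. delays. The noise may have any even density of finite variance that is convex in the square of its argument. Among positive continuous even densities of finite variance, this convexity is also necessary when energy prices may depend on the channel state. Finally, for the average cost Gaussian model with a nonnegatively correlated GE channel, we determine exactly when one threshold suffices for all delays and prices.

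## I. Introduction

Sensors in networked control systems often have access to links of different kinds. A fast link removes the estimation error quickly, but may lose several packets in a row. A slow link always delivers, but the error keeps growing while the packet is in transit. Structural results for this choice reduce the design of a scheduler to the choice of a few numbers.

For a single link, the structure is monotone. Lipsa and Martins [2] prove that a threshold on the error is optimal over an ideal channel. Ren et al. [3] and Chakravorty and Mahajan [4] show that the optimal transmission power over a Markov channel increases with the error. A partially observed GE channel is treated in [5]. Gao, Akyol and Başar [6] study two memoryless channels of equal delay. Pan et al. [7] pair a GE channel with a slow reliable channel under an age of information cost. They find four parameter regions that determine the direction of the optimal threshold rule.

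The closest work is that of Dutta, Singh and Bhatnagar [1], who consider this hybrid channel with a Gaussian AR source. Their main result, Theorem 2 of [1], assumes $a^2(1-p_{01})<1$, where $a$ is the AR coefficient and $p_{01}$ is the probability of leaving the bad channel state. It asserts that one threshold per channel state is optimal, with a direction determined by four regions $R_1,\dots,R_4$. We correct this theorem and extend it. Our contributions are as follows.

1. We prove that a band policy is optimal for every $a$ (Theorems 1 and 2). The fast channel may be any finite irreducible aperiodic Markov chain with ordered power levels, and the slow channel may have bounded i.i.d. delays. The even, finite-variance noise density $\eta$ need only make $\eta(\sqrt z)$ convex.

2. For the model of [1], we prove the single-threshold rule in $R_2$, in $R_4$, and in an explicit part of $R_1$. We also prove it in $R_3$ under the weaker condition $a^2(1-p_{01}-p_{10})\le1$ (Theorem 3).

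3. We show that both ends of the band can be needed (Theorem 4). This happens on an open subset of $R_1$, so part 1) of [1, Theorem 2] is false as stated. When $p_{01}+p_{10}\le1$, we obtain a necessary and sufficient condition for one threshold to be optimal at all delays and prices (Corollary 1).

4. We show that the noise condition cannot be weakened among positive continuous even densities, if prices may depend on the channel state (Theorem 5).

The main step is to show that the value function is concave in the *squared* error. The cost of choosing the slow channel is affine in that variable, as observed in [1]. Comparing a concave function with an affine one is the classical argument for convex stopping sets in partially observed problems [8]. Our proof of concavity uses the known passage between radial functions in dimensions one and three [9], [10], and an elementary case of Anderson's inequality [11]. The ordering of power levels follows the argument of [4].

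Section II describes the model, and Section III sets up the Markov decision process (MDP). Section IV contains the structural results and Section V the counterexamples. Section VI concludes. Technical lemmas are proved in the Appendix.

*Notations:* We write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$. A function on $\mathbb R_+$ has *linear growth* if it is bounded in absolute value by $C(1+z)$. Its *slopes* are its difference quotients. For a function of $(z,c)$ we write $f_c=f(\cdot,c)$. We set $S_j=\sum_{i=0}^{j-1}a^{2i}$, with $S_0=0$.

## II. Problem Formulation

### A. System Model

The source is
$$x(t+1)=ax(t)+w(t),$$
where $a\in\mathbb R$ and the $w(t)$ are i.i.d. with an even density $\eta$, normalized to unit variance.

**Assumption 1.** The function $z\mapsto\eta(\sqrt z)$ is convex on $(0,\infty)$.

This holds for the Gaussian density and hence for its scale mixtures of finite variance, such as the Laplace density. It also holds for the triangular and Epanechnikov densities.

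*Channel 1* has a state $c(t)$, which is an irreducible aperiodic Markov chain on a finite set $\mathcal C$ with matrix $P=(p_{cc'})$. It has modes $u\in\{1,\dots,N\}$. A packet sent at time $t$ in mode $u$ costs $\lambda_u(c(t-1))\ge0$. It is lost with probability $\epsilon_u(c(t))$, and otherwise arrives at time $t+1$. The modes are ordered:
$$\epsilon_1(c)\ge\dots\ge\epsilon_N(c)\quad\text{for all }c.$$
Silence can be included as a mode with $\epsilon_1\equiv1$ and $\lambda_1\equiv0$.

*Channel 2* is selected by the action $u=\mathrm{sl}$, which costs $\lambda_{\mathrm{sl}}(c(t-1))\ge0$. The packet arrives at time $t+D$, and nothing else can be sent before then. The delays $D\in\{1,\dots,d\}$ are i.i.d. and are not known in advance. The initial error, the noise, the channel chain, the loss randomization and the delays are mutually independent.

As in [1], the estimator is fixed. It uses $\hat x(t)=a^{t-t'}x(t')$, where $x(t')$ is the latest delivered sample. The error $\Delta=x-\hat x$ therefore satisfies
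$$
\Delta(t+1)=\begin{cases}
w(t)&\text{if a Channel 1 packet arrives at }t+1,\\
\sum_{i<D}a^iw(t-i)&\text{if a Channel 2 packet of delay $D$ arrives at }t+1,\\
a\Delta(t)+w(t)&\text{otherwise.}
\end{cases}
$$
We assume that $\mathbb E\Delta(0)^2<\infty$ and that Channel 2 is free at time $0$.

**Definition 1.** The *GE model* has $\mathcal C=\{0,1\}$, $p_{01},p_{10}\in(0,1)$, $N=1$, $\epsilon_1(0)=1$, $\epsilon_1(1)=0$ and $D\equiv d\ge2$. The *basic model* is the GE model with Gaussian noise and all prices equal to one number $\lambda>0$. It is the model of [1].

### B. Optimization Problem

At time $t$ the sensor knows the source values and deliveries up to time $t$, and the channel states up to time $t-1$. Let $\ell(t)$ be $\Delta(t)^2$ plus the price paid at time $t$. Over all policies using this information, we minimize either the average cost
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}\ell(t)\tag{1}$$
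or, for $\beta\in(0,1)$, the discounted cost
$$\mathbb E\sum_{t\ge0}\beta^t\ell(t).\tag{2}$$

## III. MDP Formulation and Value Iteration

### A. MDP Formulation

We observe the system at the *decision epochs*, which are the times when Channel 2 is free. Since $\eta$ is even, $(z,c)=(\Delta(t)^2,c(t-1))$ is a controlled Markov state at these epochs. The time $\tau_u$ to the next epoch is $1$ for a Channel 1 mode and $D$ for $u=\mathrm{sl}$. Define
$$Kf(z)=\mathbb E f\big((a\sqrt z+w)^2\big).$$
Then $K$ maps the function $z$ to $a^2z+1$. Also, $K^jf(0)=\mathbb Ef(W_j^2)$, where $W_j=\sum_{i<j}a^iw(i)$ has variance $S_j$.

For $\beta\in(0,1]$, put $\gamma_\beta=\mathbb E\sum_{i<D}(\beta a^2)^i$. The action values with continuation cost $f$ are
$$Q^\beta f(z,c;u)=z+\lambda_u(c)+\beta\sum_{c'}p_{cc'}\big[\epsilon_u(c')Kf_{c'}(z)+(1-\epsilon_u(c'))Kf_{c'}(0)\big]\tag{3}$$
for $u\in\{1,\dots,N\}$, and
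$$Q^\beta f(z,c;\mathrm{sl})=\gamma_\beta z+\lambda_{\mathrm{sl}}(c)+\mathbb E\Big[\sum_{i<D}\beta^iS_i+\beta^D\sum_{c'}(P^D)_{cc'}K^Df_{c'}(0)\Big].\tag{4}$$

### B. Concavity in the Squared Error

**Lemma 1.** Under Assumption 1 there is a random vector $Y\in\mathbb R^3$ with a density such that $Z_z=|a\sqrt z\,e_1+Y|^2$, where $e_1=(1,0,0)$, has the following properties.

a) $Z_z$ is stochastically nondecreasing in $z$.

b) If $f$ is monotone, locally absolutely continuous on $\mathbb R_+$ and of linear growth, then
$$Kf(z)=Kf(0)+a^2\int_0^z\mathbb Ef'(Z_s)\,ds.\tag{5}$$

For such $f$, the operator $K$ therefore preserves monotonicity, concavity and convexity, and multiplies bounds on slopes by $a^2$. For Gaussian noise, $Y\sim\mathcal N(0,I_3)$.

*Proof.* Since $\eta$ is integrable, the convex function $\eta(\sqrt z)$ tends to $0$ at infinity. It therefore equals $\int(s-z)^+\nu(ds)$, where the measure $\nu$ is its second derivative. Thus $\eta$ is a mixture over $r>0$ of the densities $\frac3{4r^3}(r^2-v^2)^+$. Each of these is the density of the first coordinate of a uniform point in the centered ball of radius $r$ in $\mathbb R^3$.

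Let $Y$ be the corresponding mixture of uniform points. It is rotation invariant and its first coordinate has density $\eta$. In the Gaussian case this identifies its characteristic function as that of $\mathcal N(0,I_3)$. By Fubini's and Tonelli's theorems, it suffices to prove a) and b) for a single ball. The case $a=0$ is trivial.

The volume of the intersection of two balls is nonincreasing in the distance between their centers. This gives a).

For b), write $Kf(z)=\Psi(|a|\sqrt z)$, where
$$\Psi(y)=\frac3{4r^3}\int_{y-r}^{y+r}f(t^2)\big(r^2-(t-y)^2\big)dt,\qquad \Psi'(y)=\frac3{2r^3}\int_{-r}^rv\,f((y+v)^2)\,dv.$$
For $y>0$, cylindrical coordinates give
$$
\begin{aligned}
\mathbb Ef'(|ye_1+Y|^2)&=\frac3{4r^3}\int_{-r}^r\int_0^{r^2-v^2}f'((y+v)^2+s)\,ds\,dv\\
&=\frac3{4r^3}\int_{-r}^r\big[f(y^2+2yv+r^2)-f((y+v)^2)\big]dv .
\end{aligned}
$$
Moreover,
$$\int_{-r}^rf(y^2+2yv+r^2)\,dv=\frac1{2y}\int_{(y-r)^2}^{(y+r)^2}f(s)\,ds=\frac1y\int_{-r}^r(y+v)f((y+v)^2)\,dv.$$
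Hence $\mathbb Ef'(|ye_1+Y|^2)=\Psi'(y)/(2y)$, which proves (5). Finally, if $f'$ is monotone, then by a) the integrand in (5) is monotone in the same direction. ∎

Let $\mathcal V$ be the class of functions $f(z,c)$ that are nonnegative, nondecreasing and concave in $z$. Such a function may jump at $z=0$, but removing the jump does not change $Kf_c$. By Lemma 1, for $f\in\mathcal V$ the action values (3) and (4) are continuous and belong to $\mathcal V$. So does their minimum.

### C. Value Iteration

**Proposition 1.** Let Assumption 1 hold and let $\beta\in(0,1)$. The value function $V^\beta$ of (2) belongs to $\mathcal V$ and satisfies
$$V^\beta(z,c)=\min_uQ^\beta V^\beta(z,c;u).\tag{6}$$
Every stationary policy attaining the minimum is optimal. Moreover,
$$V^\beta(z,c)\le S_dz+\frac{C_0}{1-\beta},\qquad C_0=\max_c\lambda_{\mathrm{sl}}(c)+dS_d+S_d^2.$$

*Proof.* Let $V^{(0)}=0$ and $V^{(n+1)}=\min_uQ^\beta V^{(n)}$. These functions lie in $\mathcal V$ and increase with $n$. Choosing $u=\mathrm{sl}$ shows by induction that they obey the stated bound. Their limit $V$ lies in $\mathcal V$, and it solves (6) by monotone convergence and finiteness of the action set.

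The function $V^{(n)}$ is the least cost of the first $n$ decision periods, so every policy costs at least $V$. Iterating (6) and using $V\ge0$ shows that a minimizing stationary policy costs at most $V$. ∎

## IV. Structural Results

**Definition 2.** A *band policy* is specified, for each $c$, by an interval $I_c\subseteq\mathbb R_+$ and a nondecreasing map $m_c:\mathbb R_+\to\{1,\dots,N\}$. In state $(z,c)$ it uses Channel 2 if $z\in I_c$, and mode $m_c(z)$ otherwise.

When $N=1$, the policy is *fast-then-slow* in state $c$ if $I_c$ is empty or unbounded. It is *slow-then-fast* in state $c$ if $I_c$ is empty or contains $0$. It is a *single-threshold policy* if it has one of these two forms in each state.

These two forms are the non-decreasing and non-increasing threshold rules of [1], with constant rules allowed.

### A. Analysis of the Discounted MDP

The choice at large errors is governed by the finite system
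$$A_c=\min\{\gamma_\beta,B_c\},\qquad B_c=1+\beta a^2\sum_{c'}p_{cc'}\epsilon_N(c')A_{c'}.\tag{7}$$
It involves neither the prices nor the noise density.

**Theorem 1.** Let Assumption 1 hold, and let $a\in\mathbb R$ and $\beta\in(0,1)$. Then (7) has a unique nonnegative solution, and (2) has an optimal band policy. The interval $I_c$ of this policy is unbounded if $B_c>\gamma_\beta$, and is bounded or empty if $B_c<\gamma_\beta$.

*Proof.* Fix $c$ and write $q_u(z)=Q^\beta V^\beta(z,c;u)$. The function $q_{\mathrm{sl}}$ is affine and $q_1,\dots,q_N$ are concave. Hence
$$g_c=q_{\mathrm{sl}}-\min_{1\le u\le N}q_u$$
is convex. Channel 2 attains the minimum in (6) exactly on the interval $I_c=\{g_c\le0\}$.

For modes $u<u'$, (3) shows that $q_u-q_{u'}$ is nondecreasing. The largest minimizing mode $m_c(z)$ is therefore nondecreasing in $z$. By Proposition 1, the resulting band policy is optimal.

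By concavity, $A_c=\lim_{z\to\infty}V^\beta_c(z)/z$ exists. Dominated convergence gives $KV^\beta_c(z)/z\to a^2A_c$. Dividing (6) by $z$ shows that $A$ solves (7). It also gives $g_c(z)/z\to\gamma_\beta-B_c$, which proves the claims about $I_c$.

For uniqueness, note that every nonnegative solution has entries at least $1$. Suppose that two solutions satisfy $t=\max_cA_c/A_c'>1$. Then $B_c<tB_c'$ and $\gamma_\beta<t\gamma_\beta$, so $A_c<tA'_c$ for all $c$. This contradicts the definition of $t$. ∎

### B. Analysis of the Average Cost MDP

We use the vanishing discount method [12]. Concavity and the reliable channel supply the required bounds, so no stability condition is needed.

**Proposition 2.** Under Assumption 1 there are $\zeta\ge0$ and $h\in\mathcal V$ such that
$$h(z,c)=\min_u\big\{Q^1h(z,c;u)-\zeta\,\mathbb E\tau_u\big\}.\tag{8}$$

*Proof.* Let $\beta\in[1/2,1)$. The constants $C_i$ below do not depend on $\beta$. Put $v_\beta=\min_cV^\beta(0,c)$ and $h^\beta=V^\beta-v_\beta\in\mathcal V$. Then $(1-\beta)v_\beta\le C_0$ and
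$$h^\beta(z,c)=\min_u\big\{Q^\beta h^\beta(z,c;u)-v_\beta\,\mathbb E(1-\beta^{\tau_u})\big\}.\tag{9}$$

Apply (9) at a state $(0,c)$ where $h^\beta$ vanishes. Under the minimizing action, the expected value of $h^\beta$ at the next epoch is at most $2^ddC_0$. Since $z=0$, this expectation is a convex combination of the numbers $\mathbb Eh^\beta_{c'}(W_j^2)$ with $1\le j\le d$. Hence $\mathbb Eh^\beta_{c_*}(W_j^2)\le2^ddC_0$ for some $j$ and $c_*$.

As $\mathbb EW_j^2\ge1$, we have $\mathbb P(W_j^2\ge1)>0$. Monotonicity now gives $h^\beta_{c_*}(1)\le C_1$, and concavity gives $h^\beta_{c_*}(z)\le C_1(1+z)$.

Let $y_c=Q^\beta h^\beta(0,c;\mathrm{sl})$. By (9), $h^\beta_c(z)\le S_dz+y_c$. Inserting the last two bounds in (4) gives
$$y_c\le C_2+\sum_{c'\ne c_*}\bar P_{cc'}\,y_{c'},\qquad\bar P=\mathbb EP^D.$$
The matrix $\bar P$ is irreducible, because $P$ is irreducible and aperiodic. Setting its column $c_*$ to zero leaves a matrix of spectral radius less than one. There are finitely many choices of $c_*$, so $y_c\le C_3$ and $0\le h^\beta\le S_dz+C_3$.

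By Helly's selection theorem, along some sequence $\beta\uparrow1$ we have $h^\beta\to h\in\mathcal V$ pointwise and $(1-\beta)v_\beta\to\zeta$. Dominated convergence in (9) gives (8). ∎

The following is our main result.

**Theorem 2.** Let Assumption 1 hold and let $a\in\mathbb R$. The average cost problem (1) has a finite value and an optimal band policy. Let $(A,B)$ be the unique nonnegative solution of (7) with $\beta=1$. The interval $I_c$ of this policy is unbounded if $B_c>\gamma_1$, and is bounded or empty if $B_c<\gamma_1$.

*Proof.* Take $(\zeta,h)$ from Proposition 2. The proof of Theorem 1 applies to (8), since $h\in\mathcal V$ and the terms $\zeta\mathbb E\tau_u$ do not depend on $z$. It gives a band policy that has the stated properties and attains the minimum in (8). By Lemma 3 a) in the Appendix, this policy is optimal and has cost $\zeta$. ∎

Thus two thresholds per channel state suffice when $N=1$, however many states the channel has. In general, $N+1$ suffice.

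### C. When One Threshold Suffices

From now on we consider the average cost in the GE model. Write $p=p_{00}$, $q=p_{10}$, $S=S_d$ and $L=\sum_{i\ge0}(a^2p)^i\in[1,\infty]$.

**Definition 3.** Let
$$F=L-S,\qquad G=1+a^2qS-S,\qquad H=1+a^2qL-S.$$
The regions of [1], extended to allow $L=\infty$, are
$$
\begin{aligned}
R_1&=\{F\le0,\ H\le0\},&R_2&=\{F\le0,\ H>0\},\\
R_3&=\{F>0,\ G\le0\},&R_4&=\{F>0,\ G>0\}.
\end{aligned}
$$
We also define
$$\mu=1-p_{01}-p_{10}=p-q,\qquad\rho=\frac{\mu^d(1-\mu)}{1-\mu^d},\qquad\Gamma=\rho S-\mu.$$

Put $s_c=S-1-a^2p_{c0}S$. Then $s_1=-G$ and $s_1-s_0=a^2\mu S$. If $L<\infty$, then
$$s_0=-F/L,\qquad s_0-a^2pF=-F,\qquad s_1-a^2qF=-H,\qquad H-F=-a^2\mu L.\tag{10}$$
If $L=\infty$, then $s_0\le-1$. In all cases, $s_0<0$ if and only if $F>0$.

The Channel 2 term in (8) has the form $Sz+k_c$. Let $g_c$ be this term minus the Channel 1 term, so that $h_c=Sz+k_c-g_c^+$. Substituting in (3) and (4) shows that (8) is equivalent to the following three equations:
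$$g_c(z)=s_cz+\kappa_c+p_{c0}Kg_0^+(z),\tag{11}$$
$$\kappa_c=k_c-(Pk)_c+\zeta-\lambda_1(c)-S+p_{c1}Kg_1^+(0),\tag{12}$$
$$k_c=\lambda_{\mathrm{sl}}(c)-d\zeta+S^2+\sum_{i<d}S_i+\sum_{c'}(P^d)_{cc'}\big(k_{c'}-K^dg^+_{c'}(0)\big).\tag{13}$$

For Gaussian noise, $K^df(0)=\mathbb Ef(Sw^2)$. Define the linear functional
$$\Lambda f=\rho\,\mathbb Ef(Sw^2)-\mu\,\mathbb Ef(w^2).$$
It maps the constant $1$ to $\rho-\mu$ and the function $z$ to $\Gamma$.

**Lemma 2.** Let the noise be Gaussian, and let $g_0,g_1$ have linear growth and satisfy (11). There exist $k_0,k_1,\zeta$ and a common price $\lambda\in\mathbb R$ satisfying (12) and (13) if and only if
$$g_0(0)-g_1(0)=\Lambda(g_1^+-g_0^+).\tag{14}$$

*Proof.* Given (11), equation (12) says that
$$g_c(0)=k_c-(Pk)_c+\zeta-\lambda-S+\sum_{c'}p_{cc'}Kg^+_{c'}(0).$$
Every vector $v$ satisfies $(Pv)_1-(Pv)_0=\mu(v_1-v_0)$. Let $\delta=g_1^+-g_0^+$. Subtracting the equations for $c=0$ from those for $c=1$ gives
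$$g_1(0)-g_0(0)=(1-\mu)(k_1-k_0)+\mu\,\mathbb E\delta(w^2),$$
$$(1-\mu^d)(k_1-k_0)=-\mu^d\,\mathbb E\delta(Sw^2).$$
These can be solved for $k_1-k_0$ exactly when (14) holds. The two equations for $c=0$ then prescribe $\zeta-\lambda$ and $d\zeta-\lambda$. They are solvable because $d\ge2$. ∎

Lemma 4 in the Appendix constructs, for each $\kappa\in\mathbb R$, a solution $f_\kappa$ of
$$f=s_0z+\kappa+pKf^+.\tag{15}$$
Define
$$\psi_\kappa(z)=s_1z+q\big[Kf_\kappa^+(z)-Kf_\kappa^+(0)\big],$$
$$\Phi(\kappa,b)=b-f_\kappa(0)+\Lambda\big((b+\psi_\kappa)^+-f_\kappa^+\big).$$
The pair $(g_0,g_1)=(f_\kappa,b+\psi_\kappa)$ satisfies (11) with $\kappa_0=\kappa$ and $g_1(0)=b$. For this pair, (14) reads $\Phi(\kappa,b)=0$.

**Theorem 3.** In the basic model, for every $a\in\mathbb R$ and $\lambda>0$, the optimal policy of Theorem 2 has the following properties.

1. In state $0$, it is slow-then-fast if $F\le0$, and fast-then-slow if $F>0$.
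2. In $R_2\cup R_4$, it is fast-then-slow in state $1$.
3. In $R_1$, it is slow-then-fast in state $1$, provided that $G\le0$ or $\Gamma\le0$.
4. In $R_3$, it is slow-then-fast in state $1$, provided that $a^2\mu\le1$.

*Proof.* Recall that $I_c=\{g_c\le0\}$. By Lemmas 2 and 4, we have $g_0=f_{\kappa_0}$, $g_1=b+\psi_{\kappa_0}$ and $\Phi(\kappa_0,b)=0$, where $b=g_1(0)$.

1) By Lemma 4, $g_0$ is nondecreasing if $F\le0$ and decreasing if $F>0$.

2) In $R_2$, the slopes of $g_0^+$ lie in $[0,-F]$. By Lemma 1 and (10), the slopes of $g_1$ are at most $-H<0$. In $R_4$, $g_0^+$ is nonincreasing, so the slopes of $g_1$ are at most $s_1=-G<0$.

3) If $G\le0$, the slopes of $g_1$ are at least $s_1\ge0$, and we are done. Suppose that $G>0$ and $\Gamma\le0$. If $b\le0$, then $0\in I_1$. So let $b>0$, and use the notation of Lemma 5.

Since $\mu<0$ and $\rho S\le\mu$, we have $\rho<0$. Hence $d$ is odd and
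$$|\rho|=\frac{|\mu|^d(1+|\mu|)}{1+|\mu|^d}\le|\mu|.$$
A nondecreasing function $r$ with values in $[0,\bar r]$ then satisfies
$$-|\rho|\bar r\le\Lambda r\le(|\mu|-|\rho|)\bar r.$$
Taking $\bar r=M^-/p_{01}$ and using $|\mu|=p_{01}+p_{10}-1<p_{01}$, we get $\Lambda(r_0-r_1)\ge-M^-$. Formula (20) now yields
$$0=\Phi(\kappa_0,b)\ge\omega(b-M^+).$$
Thus $M>0$, so $r_1=0$ and $g_1^+=b-Hz>0$. Hence $I_1$ is empty.

4) Here $s_0<0\le s_1$, so $\mu>0$ and $\rho>0$. Since $a^2\le1/\mu$,
$$\rho S=\mu\,\frac{\sum_{i<d}a^{2i}}{\sum_{i<d}\mu^{-i}}\le\mu.$$
If $\kappa_1>0$, then $g_1>0$ by (11), and $I_1$ is empty.

Suppose that $\kappa_1\le0$. The function $Kg_0^+$ is nonnegative and nonincreasing, so (11) gives $g_1(Sz)\le Sg_1(z)+(S-1)|\kappa_1|$. Therefore
$$\Lambda g_1^+\le(\rho S-\mu)\,\mathbb Eg_1^+(w^2)+\rho(S-1)|\kappa_1|\le\mu|\kappa_1|.$$
On the other hand, (11) and (14) give
$$\kappa_0-\kappa_1=\Lambda g_1^+-\rho\,\mathbb Eg_0^+(Sw^2).$$
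Hence $\kappa_0\le-(1-\mu)|\kappa_1|\le0$. By Lemma 4, $g_0^+=0$. Then $g_1=s_1z+\kappa_1$ is nondecreasing. ∎

The assumption $a^2p<1$ of [1] implies $a^2\mu<1$. Theorem 3 therefore confirms the rule stated there, except on $R_1\cap\{G>0,\ \Gamma>0\}$. In parts 3) and 4), the action is shown to be constant in the cases where $g_1$ might not be monotone. Pan et al. [7] use the same strategy for the age of information.

### D. Intuition Behind the Second Threshold

Choosing Channel 2 costs $S$ per unit of current squared error. Choosing Channel 1 in state $1$ costs one unit now, and the later cost depends on what the sensor does after a loss. If it then moves to Channel 2, the total is $1+a^2qS=S+G$. If it stays with Channel 1, the total is $1+a^2qL=S+H$.

In $R_1$, the first response is used at small errors and the second at large errors. When $H<0<G$, the advantage of Channel 1 can therefore fall and then rise. The proof in [1] excludes this by integrating a pointwise bound on the value function against a difference of two Gaussian densities. That step is not valid, because the difference changes sign.

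## V. Counterexamples

### A. Two Thresholds Can Be Necessary

Let $\chi_3^2$ denote a chi-square random variable with three degrees of freedom.

**Theorem 4.** Consider the basic model in either of the following cases.

1. $F<0$, $H<0<G$, $\Gamma>0$, and
$$|H|<a^2q\,|F|\;\mathbb P(\chi_3^2<z_*),\qquad z_*=\frac{p_{01}(H-F)\,\Gamma}{|F|\,(p_{01}+|\mu|+|\rho|)}.\tag{16}$$
2. $a^2p_{10}<1<a^2\mu$, and $d$ is sufficiently large, depending on $(a,p_{01},p_{10})$.

Then there is a price $\lambda>0$ at which no single-threshold policy is optimal for (1). At this price an optimal policy has $I_1=[z_1,z_2]$ with $0<z_1<z_2<\infty$.

*Proof.* By Lemma 6, it suffices to show that $\Phi(\cdot,0)$ takes both signs, and that $\psi_\kappa$ takes a negative value whenever $\Phi(\kappa,0)=0$. Write $M=f_\kappa(0)$. By (15), $M\ge\kappa$.

1) For $\kappa\ge0$, formula (20) gives $\Phi(\kappa,0)=-\omega M-(H-F)\Gamma<0$.

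By Lemma 5, $0\le f_\kappa^+\le M^++|F|z$ and $0\le\psi_\kappa^+\le|H|z$. Equation (15) then gives $M\le\kappa+p(M^++|F|)$. As $\kappa\to-\infty$, we thus have $M\to-\infty$, while the $\Lambda$ term in the definition of $\Phi$ stays bounded. Hence $\Phi(\kappa,0)\to+\infty$.

At a root, (20) gives
$$(H-F)\Gamma\le M^-\Big(1+\frac{|\mu|+|\rho|}{p_{01}}\Big),$$
that is, $M\le-|F|z_*$. The slopes of $f_\kappa$ lie in $[0,|F|]$, so $f_\kappa^+=0$ on $[0,z_*]$. By (5) and (10), for almost every $z$,
$$\psi_\kappa'(z)\le s_1+a^2q|F|\,\mathbb P(Z_z\ge z_*)=|H|-a^2q|F|\,\mathbb P(Z_z<z_*).$$
As $z\downarrow0$, $Z_z$ converges in law to $\chi_3^2$. By (16), the right side is negative for small $z$. Since $\psi_\kappa(0)=0$, the function $\psi_\kappa$ takes a negative value.

2) Here $a^2p>1$, so $F=\infty$. Also $0<\rho\le\mu<1$. As $d\to\infty$,
$$\frac{s_1}S\to1-a^2q>0,\qquad\frac{|s_0|}S\to a^2p-1>0,\qquad\Gamma\ge(1-\mu)\mu^da^{2d-2}-\mu\to\infty.\tag{17}$$
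Take $d$ large enough that $s_1=-G>0$ and $\Gamma>0$. For $\kappa\le0$ we have $f_\kappa^+=0$, so $\Phi(\kappa,0)=-\kappa+s_1\Gamma>0$.

For $\kappa>0$, the function $f_\kappa^+$ is nonincreasing with values in $[0,M]$. Hence
$$0\le-\Lambda f_\kappa^+\le\mu M,\qquad s_1z-qM\le\psi_\kappa^+\le s_1z.$$
It follows that
$$s_1\Gamma-2M\le\Phi(\kappa,0)\le\rho Ss_1-(1-\mu)M.$$
So $\Phi(\kappa,0)<0$ for large $\kappa$, and every root satisfies $M\ge s_1\Gamma/2$.

Suppose that $\psi_\kappa\ge0$ at a root. With $\theta=|s_0|+ps_1/q$, we have
$$f_\kappa(z)=M+s_0z+\frac pq\big(\psi_\kappa(z)-s_1z\big)\ge M-\theta z.$$
By convexity and Lemma 4, $|s_0|\le-f_\kappa'\le\theta$. Moreover, $f_\kappa>0$ on $[0,\bar z_d)$, where $\bar z_d=s_1\Gamma/(2\theta)$. Equations (5) and (15) give, for almost every $z$,
$$-f'_\kappa(z)\ge a^2p\;\mathbb E\big[-f_\kappa'(Z_z)\,\mathbf 1\{Z_z<\bar z_d\}\big].$$
Iterate this inequality $n$ times. Null sets do not matter, since $Z_z$ has a density. Letting $z\downarrow0$, we obtain
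$$\frac{\theta}{|s_0|}\ge(a^2p)^n\,\mathbb P\Big(\max_{k\le n}|X_k|^2<\bar z_d\Big),\tag{18}$$
where $X_0=0$, $X_{k+1}=aX_k+Y_k$, and the $Y_k$ are i.i.d. $\mathcal N(0,I_3)$.

By (17), the left side of (18) is bounded in $d$, and $\bar z_d\to\infty$. Fix $n$ so that $(a^2p)^n$ exceeds twice that bound. The process $X$ does not depend on $d$, so (18) fails for all large $d$. For these $d$, the function $\psi_\kappa$ takes a negative value at every root. ∎

**Example.** Let $a=1$, $d=2$, $p_{01}=0.9$ and $p_{10}=0.8$. Then $a^2(1-p_{01})=0.1<1$, and
$$F=-\tfrac89,\quad H=-\tfrac19,\quad G=\tfrac35,\quad\mu=-\tfrac7{10},\quad\rho=\tfrac{49}{30},\quad\Gamma=\tfrac{119}{30},\quad z_*=\tfrac{7497}{7760}>0.96.$$
Condition (16) becomes $\mathbb P(\chi_3^2<z_*)>5/32=0.15625$. It holds because, at $t=0.96$,
$$\mathbb P(\chi_3^2<t)=\sqrt{\tfrac2\pi}\int_0^{\sqrt t}r^2e^{-r^2/2}dr\ge\sqrt{\tfrac2\pi}\;t^{3/2}\Big(\frac13-\frac t{10}\Big)>0.17.$$
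This point lies in $R_1$ and satisfies the assumption of [1], so it is a counterexample to [1, Theorem 2]. All the inequalities are strict, so they hold on an open set of $(a,p_{01},p_{10})$.

**Corollary 1.** In the basic model, fix $(a,p_{01},p_{10})$ with $p_{01}+p_{10}\le1$. Problem (1) has an optimal single-threshold policy for every $d\ge2$ and every $\lambda>0$ if and only if
$$a^2(1-p_{01}-p_{10})\le1\qquad\text{or}\qquad a^2p_{10}\ge1.$$

*Proof.* Since $\mu\ge0$, we have $s_1\ge s_0$, so $F\le0$ implies $G\le0$. Theorem 3 thus covers every case except $R_3$ with $a^2\mu>1$. If $a^2p_{10}\ge1$, then $G\ge1$ and $R_3$ does not occur. This proves sufficiency. Necessity is case 2) of Theorem 4. ∎

### B. The Noise Condition Is Necessary

**Theorem 5.** Let $\eta$ be an even, positive, continuous density of unit variance that violates Assumption 1. There is a GE model with this noise, with $a=1$, $d=2$ and positive state-dependent prices, in which no band policy is optimal for (1).

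*Proof.* Since $\eta(\sqrt z)$ is not convex, there are $0<z_1<z_2<z_3$ and reals $\theta_0,\theta_1$ such that $\eta(\sqrt z)+\theta_1z+\theta_0$ has signs $-,+,-$ at these three points.

Take $p=3/4$. Then $S=2$, $F=2$, $s_0=-1/2$ and $s_1=1-2q$. For $\kappa>0$, consider the function $f_\kappa$ of Lemma 4 a), which does not depend on $q$. Equation (15) gives
$$\sup f_\kappa^+\le4\kappa,\qquad f_\kappa(z)\le4\kappa-z/2,\qquad f_\kappa(0)\ge\kappa.$$
So $x\mapsto f_\kappa^+(x^2)$ is supported in $|x|\le\sqrt{8\kappa}$, and its integral $\iota_\kappa$ is positive and tends to $0$ as $\kappa\downarrow0$. By continuity of $\eta$,
$$\frac{Kf_\kappa^+(z)}{\iota_\kappa}=\frac1{\iota_\kappa}\int f_\kappa^+(x^2)\,\eta(x-\sqrt z)\,dx\longrightarrow\eta(\sqrt z).$$

Set $q=1/(2+\theta_1\iota_\kappa)$, which lies in $(0,1)$ for small $\kappa$ and gives $s_1=q\theta_1\iota_\kappa$. The functions
$$g_0=f_\kappa,\qquad g_1=q\iota_\kappa\Big(\theta_1z+\theta_0+\frac{Kf_\kappa^+}{\iota_\kappa}\Big)$$
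satisfy (11). For small $\kappa$, the continuous function $g_1$ has signs $-,+,-$ at $z_1,z_2,z_3$.

Put $k_0=k_1=0$, and define the four prices by (12) and (13). They are positive if $\zeta$ is large. Then $h_c=2z-g_c^+$ solves (8) and has linear growth. It is bounded below because $|s_1|<1$.

Choose disjoint compact neighborhoods $J_i$ of $z_i$, each an interval on which $g_1$ does not vanish. An interval that meets both $J_1$ and $J_3$ contains $J_2$. Every band policy therefore takes the strictly worse action in state $1$ throughout some $J_i$. By Lemma 3 b), it is not optimal. ∎

For example, Theorem 5 applies to the unit-variance density proportional to $e^{-\theta x^4}$. Symmetry and unimodality of the noise, and even log-concavity, are thus not enough for Theorem 2.

## VI. Conclusion

For a scalar AR source with the fixed estimator of [1] and noise satisfying Assumption 1, the slow channel is optimally used on one band of error magnitudes in each channel state. No stability condition is needed. The band cannot in general be replaced by one threshold, even in the Gaussian GE model.

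In that model, Corollary 1 settles when one threshold suffices for all delays and prices if the channel is nonnegatively correlated. For a fixed delay, we have not decided whether the second threshold is ever needed at parameters covered by neither Theorem 3 nor Theorem 4. Theorem 2 still gives an optimal band policy there.

## Appendix

**Lemma 3.** Let $(\zeta,h)$ solve (8), with $h$ measurable, bounded below and of linear growth. Assumption 1 is not required.

a) The optimal average cost is $\zeta$, and every stationary policy attaining the minimum in (8) is optimal.

b) Consider the GE model with $\eta>0$, and let $J$ be an interval of positive length. Suppose that at every $(z,1)$ with $z\in J$, a stationary policy selects a term of (8) that exceeds the minimum by at least $\varepsilon>0$. Then this policy is not optimal.

*Proof.* Fix a policy. Let $t_n$ be the decision epochs and $\xi_n$ the states at these epochs. Let $E_n\ge0$ be the excess of the selected term in (8) over the minimum. Given the history and action at $t_n$, the conditional mean of
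$$\sum_{t_n\le t<t_{n+1}}(\ell(t)-\zeta)+h(\xi_{n+1})-h(\xi_n)$$
is $E_n$. The stopping time $n_T=\min\{n:t_n\ge T\}$ satisfies $T/d\le n_T\le T$ and $T\le t_{n_T}<T+d$. Summing up to $n_T$ gives
$$\mathbb E\sum_{t<t_{n_T}}\ell(t)=\zeta\,\mathbb Et_{n_T}+\mathbb Eh(\xi_0)-\mathbb Eh(\xi_{n_T})+\mathbb E\sum_{n<n_T}E_n.\tag{19}$$
For a minimizing policy, $E_n=0$. Since $h$ is bounded below, its average cost is at most $\zeta$.

If a policy has finite average cost, then $\sum_{j<d}\mathbb E\Delta(T+j)^2$ is bounded along some sequence $T\to\infty$. So is $\mathbb Eh(\xi_{n_T})$. By (19), the average cost is at least
$$\zeta+\liminf_{T\to\infty}\frac1T\sum_{n<T/d}\mathbb EE_n.$$
This proves a).

In case b), whatever the history and action at $t_n$, the probability that $\xi_{n+1}\in J\times\{1\}$ is at least
$$\pi_J=\min_c\min\big\{p_{c1}\mathbb P(w^2\in J),\ (P^d)_{c1}\mathbb P(W_d^2\in J)\big\}>0.$$
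The average cost is therefore at least $\zeta+\varepsilon\pi_J/d$. ∎

**Lemma 4.** In the GE model, let $\sigma=-F$ if $F\le0$, and $\sigma=s_0$ if $F>0$.

a) Equation (15) has a unique solution $f_\kappa$ for which $f_\kappa-\sigma z$ is bounded and continuous. It satisfies $\|f_\kappa-f_{\kappa'}\|_\infty\le|\kappa-\kappa'|/p_{01}$. If $F>0$ and $\kappa\le0$, then $f_\kappa=s_0z+\kappa$.

b) Under Assumption 1, $f_\kappa$ is convex. Its slopes lie in $[0,-F]$ if $F\le0$, and are at most $s_0<0$ if $F>0$.

c) Under Assumption 1, the solution of Proposition 2 has $g_0=f_{\kappa_0}$.

*Proof.* a) Let $f-\sigma z$ be bounded and continuous. If $F>0$, then $f^+$ is bounded. If $F\le0$, then $f^+-\sigma z$ is bounded, and $s_0+a^2p\sigma=\sigma$ by (10). In both cases, the map $f\mapsto s_0z+\kappa+pKf^+$ preserves this class of functions. It contracts the uniform distance by the factor $p$. The contraction principle gives the first two claims, and the third follows by substitution.

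b) By Lemma 1, these properties are preserved by the iteration started at $\sigma z$. They pass to the limit.

c) The function $g_0$ is continuous, has linear growth and solves (15). If $F\le0$, then $a^2p<1$, and
$$|g_0-f_{\kappa_0}|\le p^nK^n|g_0-f_{\kappa_0}|\le Cp^n(1+a^{2n}z+S_n)\to0.$$

If $F>0$, then (7) gives $A_0=\min\{S,1+a^2pA_0\}$. The case $A_0<S$ would force $A_0=L>S$, so $A_0=S$. Hence $g_0(z)/z\to S-B_0=s_0<0$, and $g_0^+$ is bounded. By (15), $g_0-s_0z$ is bounded, and uniqueness in a) applies. ∎

**Lemma 5.** In the basic model, let $F\le0$ and $H\le0<G$. Then $\mu<0$ and $H>F$. For $b\ge0$ and $M=f_\kappa(0)$,
$$f_\kappa^+=M^+-Fz-r_0,\qquad(b+\psi_\kappa)^+=b-Hz-r_1,$$
where $r_0,r_1$ are nondecreasing with values in $[0,M^-/p_{01}]$. Consequently,
$$\Phi(\kappa,b)=M^-+\omega(b-M^+)-(H-F)\Gamma+\Lambda(r_0-r_1),\tag{20}$$
where $\omega=1+\rho-\mu=(1-\mu)/(1-\mu^d)>0$.

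*Proof.* Since $s_1<0\le s_0$, we have $a^2\mu<0$. Then $H>F$ by (10).

The slopes of $f_\kappa^+$ are at most $-F$. By Lemma 1 and (10), those of $(b+\psi_\kappa)^+$ are at most $-H$. So $r_0$ and $r_1$ are nondecreasing, and they vanish at $0$. Lemma 4 a) shows that $\bar r=\sup r_0$ is finite.

By (10), (15) and the definition of $\psi_\kappa$,
$$f_\kappa=M-Fz-p\,[Kr_0-Kr_0(0)],\qquad\psi_\kappa=-Hz-q\,[Kr_0-Kr_0(0)].$$
Using $y^+\ge y$, we get $r_0\le M^-+p\bar r$ and $r_1\le q\bar r$. Hence $\bar r\le M^-/p_{01}$, and the same bound holds for $r_1$. Substituting the two representations in the definition of $\Phi$ gives (20). ∎

**Lemma 6.** In the basic model, suppose that either $F\le0$ and $H<0$, or $F>0$ and $G<0$. Suppose also that $\Phi(\cdot,0)$ takes both signs, and that $\psi_\kappa$ takes a negative value at every root $\kappa$. Then the conclusion of Theorem 4 holds.

*Proof.* The hypotheses exclude $a=0$, for which $F=G=H=0$.

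*Step 1 (a solution with two sign changes).* By Lemma 4 a), $\Phi$ is continuous. For all small $b>0$, the function $\Phi(\cdot,b)$ has a root $\kappa_b$ in a fixed compact interval. Along a sequence $b\downarrow0$, these roots converge to a root $\kappa$ of $\Phi(\cdot,0)$, and $\psi_{\kappa_b}\to\psi_\kappa$ uniformly. We can therefore fix $b$ with
$$0<b<a^2(P^2)_{11}$$
such that $g_1=b+\psi_{\kappa_b}$ takes a negative value. Let $g_0=f_{\kappa_b}$.

The function $g_1$ is continuous and convex, and $g_1(0)>0$. It differs by a bounded function from $-Hz$ if $F\le0$, and from $-Gz$ if $F>0$. In both cases it tends to $+\infty$. Thus $\{g_1\le0\}=[z_1,z_2]$ with $0<z_1<z_2<\infty$.

Lemma 2 provides $k_0,k_1,\zeta$ and a real $\lambda$ for which $h_c=Sz+k_c-g_c^+$ solves (8). By Lemmas 1 and 4, the slopes of $g_0^+$ and $g_1^+$ are at most $S-1$. So $h_c-z$ is nondecreasing. In particular $h$ is bounded below, and it has linear growth.

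*Step 2 (the price is positive).* Define the monotone operator
$$\mathcal Tf(z,c)=z+\lambda-\zeta+\sum_{c'}p_{cc'}Kf_{c'}(z).$$
The Channel 1 term in (8) equals $\mathcal Th(z,c)-p_{c1}[Kh_1(z)-Kh_1(0)]$. By Lemma 1,
$$h(z,c)\le\mathcal Th(z,c)-a^2p_{c1}z.$$
Applying $\mathcal T$ to this inequality, and then using $h\le\mathcal Th$ repeatedly, gives
$$\mathcal Th(0,1)\le\mathcal T^2h(0,1)-a^2(P^2)_{11}\le\mathcal T^dh(0,1)-a^2(P^2)_{11}.$$
By definition of $g_1$, we have $\mathcal Th(0,1)=k_1-b$. By (4), we have $\mathcal T^dh(0,1)=k_1+(d-1)\lambda$. Hence
$$(d-1)\lambda\ge a^2(P^2)_{11}-b>0.$$

*Step 3 (no single threshold is optimal).* By Lemma 3 a), the policy with $I_c=\{g_c\le0\}$ is optimal. Choose compact intervals $J_1<J_2<J_3$ of positive length on which $g_1$ has signs $+,-,+$. For a single-threshold policy, $I_1$ either misses $J_2$ or contains one of $J_1$ and $J_3$. In each case, Lemma 3 b) shows that the policy is not optimal. ∎
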